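# Interactive Robot Education below the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intended for robots trained by a fallible expert, a query selection rule with arbitrarily small one-step loss is presented. Akrour, Schoenauer and Sebag proved that maximizing the expected utility of selection loses at most $L_N\approx M/19.64$ in expected posterior utility, where $M$ is the noise scale. This constant is sharp for their criterion. *Decoupled Bayesian Policy Search* (DBPS) replaces it by any $\varepsilon>0$, for every posterior, after solving $e^{O(1/\varepsilon)}$ control problems, whatever the number of states and the noise scale.

The optimal trade-off is also determined. For $M\le1$, the best loss that can be guaranteed with $B$ calls to a control solver is of order $1/\big(\log B\,\sqrt{\log(2+M\log B)}\big)$. Vanishing loss is further obtained for logistic and Gaussian noise, and for random demonstrations.

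## 1 Position of the problem

Preference-based reinforcement learning (RL) builds a controller from an expert's comparisons of demonstrated behaviors. Comparisons being scarce, each one should have a high expected posterior utility (EPU), defined as the expected quality of the policy that the robot would return after hearing the answer. Evaluating this criterion on a single pair already involves two control problems, and its maximization is not a convex problem. The usual substitute is the expected utility of selection (EUS), the expected quality of the behavior that the expert picks.

The main theorem of Akrour, Schoenauer and Sebag [1] bounds the cost of this substitution under their noise model:
$$\mathrm{EUS}^*_N\ \ge\ \mathrm{EPU}^*_N-L_N,\qquad L_N\approx M/19.64. \tag{1}$$
This guarantee has two limitations. Firstly, the loss is set by the expert's noise, and no additional computation reduces it. Secondly, it applies to a global maximizer of the EUS, whereas the search in [1] is local.

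The contribution of this paper is to remove both limitations (Theorem 1), with an optimal rate (Theorem 4).

**Notations.** As in the experiments of [1], a trajectory is described by its normalized histogram $\mathbf u$ of visits to $D$ states, a point of the simplex with vertices $\mathbf e_1,\dots,\mathbf e_D$. The average trajectories of policies and of their mixtures form a compact convex set $K$. Queries are pairs in $K^2$; random demonstrations are treated in Theorem 3. An *RL call* takes a reward vector $\mathbf f\in\mathbb R^D$ and returns a maximizer of $\langle\mathbf f,\mathbf u\rangle$ over $K$, with a policy achieving it. For a random variable $Z$, $\|Z\|_4=(\mathbb EZ^4)^{1/4}$. Logarithms are natural.

Viappiani and Boutilier [3] proved that EUS and EPU have the same maximum for a noiseless expert, and gave an additive bound for logistic noise. The approach of [1] was developed further in [2]. In preferential Bayesian optimization, Astudillo et al. [5], following [4], showed that the pair maximizing the noiseless EUS loses at most $\delta\,W(1/e)$ under logistic noise of scale $\delta$, with $W$ the Lambert function. These bounds are all proportional to the noise scale. Wu and Gardner [6] give a closed form for the look-ahead objective when the posterior and the noise are Gaussian. Their result concerns the evaluation of that objective, whereas its global maximization is the issue here. Approximation schemes are known for some related noiseless segmentation problems [7].

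Several tools are borrowed. The joint optimization of query and recommendations is the one-shot formulation of [8]. Lemma 2 is a constructive fourth-moment variant of the Ball–Pajor entropy estimate [9], proved by random rounding in the spirit of Maurey's method. Convex programs over $K$ are solved by Frank–Wolfe iterations [10], each an RL call, as in [11]. The lower bound hides a random vertex from the solver, a device familiar from the oracle complexity of convex bodies [12].

The new ingredients are an interpolation between query and recommendations, which makes approximation errors harmless at every noise level (section 2), and a family of posteriors showing that the resulting rate is exact (section 3). Limitations are discussed in section 4, and all proofs are in section 5.

## 2 Decoupled Bayesian Policy Search

DBPS distinguishes the pair $q=(\mathbf u,\mathbf u')$ shown to the expert from the pair $r=(\mathbf v,\mathbf v')$ of recommendations. The robot plans to return $\mathbf v$ if $\mathbf u$ is preferred, and $\mathbf v'$ otherwise.

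### 2.1 Preference and noise model

The utility of $\mathbf u$ is $\langle\mathbf w,\mathbf u\rangle$, where $\mathbf w$ follows the current posterior $p$ on the unit sphere. Nothing else is assumed about $p$, so the archive of past comparisons is omitted from the notation.

Let $z_q=\langle\mathbf w,\mathbf u-\mathbf u'\rangle$. In the model of [1], the expert prefers $\mathbf u$ with probability $\frac12(1+g(z_q))$, where
$$g(z)=\frac zM\Big(1+\log\frac M{|z|}\Big)\quad\text{for }0<|z|\le M,$$
and $g(z)=\operatorname{sign}(z)$ otherwise. The function $g$ is odd, non-decreasing, and concave on $[0,\infty)$, with $g'(z)=\frac1M\max(0,\log\frac M{|z|})$ for $z\ne0$. The constant in (1) is
$$L_N=\max_{z>0}\ \tfrac z2\,(1-g(z)),$$
attained at a point $z_N\in(0,M)$.

### 2.2 Active policy selection

The value of asking $q$ and recommending according to $r$ is
$$S(q,r)=\mathbb E\Big[\tfrac{1+g(z_q)}2\langle\mathbf w,\mathbf v\rangle+\tfrac{1-g(z_q)}2\langle\mathbf w,\mathbf v'\rangle\Big]=\tfrac12\,\mathbb E\big[\langle\mathbf w,\mathbf v+\mathbf v'\rangle+z_r\,g(z_q)\big]. \tag{2}$$
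Thus $\mathrm{EUS}_N(q)=S(q,q)$ and $\mathrm{EPU}_N(q)=\max_{r\in K^2}S(q,r)$. A star on a criterion denotes its maximum over $K^2$. The *loss* of $q$ is $\mathrm{EPU}_N^*-\mathrm{EPU}_N(q)$.

No analysis valid for all posteriors can lower the constant in (1).

**Proposition 1** *For every $M\le1/2$, there are $K$ and $p$ such that every maximizer of the EUS, noisy or noiseless, has loss exactly $L_N$.*

The selection rule must therefore change. The starting point is that (1) is the endpoint of a family of inequalities.

**Lemma 1** *For all reals $x,y$ and all $\theta\in[0,1]$,*
$$\tfrac y2\,\big[g(x)-g((1-\theta)x+\theta y)\big]\le\theta L_N .$$
*Consequently $S((1-\theta)q+\theta r,\,r)\ge S(q,r)-\theta L_N$ for all $q,r\in K^2$.*

Taking $\theta=1$ gives (1). A small $\theta$ costs only a small fraction of $L_N$, yet it tilts the expert's answer toward the better recommendation by the margin $\theta z_r$. This margin is largest where a wrong answer is most costly, and it absorbs the errors made in approximating the query. Define
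$$\varepsilon_k=\frac1{k\sqrt{\log(2+k\min(M,1))}} .$$

**Theorem 1** *There is an absolute constant $C$ with the following property. For all $D$, $K$, $p$, all $M>0$ and every integer $k\ge8$, DBPS makes at most $e^{20k}\,\mathrm{poly}(k)$ RL calls and returns $\hat q,\hat r\in K^2$ such that*
$$\mathrm{EPU}_N(\hat q)\ \ge\ S(\hat q,\hat r)\ \ge\ \mathrm{EPU}^*_N-C\varepsilon_k .$$
*If $K$ is any compact convex subset of the Euclidean unit ball, the same inequality is obtained with $e^{O(k^4)}$ calls.*

The last assertion covers arbitrary bounded feature functions, after rescaling. The noise floor also disappears for the other standard response models.

**Theorem 2** *Let the expert follow the logistic model $g(z)=\tanh(z/2\delta)$ or the Gaussian model $g(z)=\operatorname{erf}(z/\sqrt2\delta)$, with any $\delta>0$. For every $k\ge1$, a pair with loss at most $16/k$ can be found with $O(k^4e^{5k})$ RL calls.*

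### 2.3 Optimization of the active selection criterion

The first step is to cover $K$ by a pool of policies whose size does not depend on $D$.

**Lemma 2** *With $O(k^4e^{5k})$ RL calls one can compute $\mathcal P\subset K$, with $|\mathcal P|\le e^{5k}$, such that every $\mathbf u\in K$ has some $\mathbf v\in\mathcal P$ with $\|\langle\mathbf w,\mathbf u-\mathbf v\rangle\|_4\le4/k$.*

Let $\eta=8/k$, so that pairs from the pool approximate every $z_q$ within $\eta$. A single linear function can be matched much more accurately.

**Lemma 3** *Let $\eta\le1$, let $q_0\in K^2$, and let $\Lambda$ be linear with $|\Lambda|\le1/\eta$ on $K^2$. With $\mathrm{poly}(k)$ RL calls one can compute a list $\mathcal L(q_0,\Lambda)$ of $O(k^3)$ pairs with the following property. For every $q^*\in K^2$ with $\|z_{q^*}-z_{q_0}\|_4\le\eta$, some $q$ in the list satisfies*
$$\|z_q-z_{q_0}\|_4\le2\eta,\qquad|\Lambda(q)-\Lambda(q^*)|\le3\eta^2 .$$

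Once the linear part of the error is matched, a margin $s$ controls the remainder, although $g'$ is unbounded.

**Lemma 4** *Assume $\ell=\log(M/\eta)\ge1$. For reals $z_0,z,z^*,s$, let*
$$\alpha=g'(|z_0|+\eta+2|s|),\qquad\rho=\max(\eta,|z-z_0|,|z^*-z_0|).$$
*Then*
$$s\,\big[g(z^*)-g(z+s)-\alpha(z^*-z)\big]\le\frac{1024\,\rho^3}{M\eta\ell}.$$

A separate issue, raised in [1], is that the expert sees a random trajectory instead of the average one. Consider a finite MDP with known transitions, action set $\mathcal A$ and horizon $H$. A trajectory has histogram $\sum_{h<H}\gamma_h\mathbf e_{s_h}$, where the discount weights $\gamma_h\ge0$ sum to 1. A *demonstration strategy* runs two episodes, and may use memory and randomization. Its value is the expectation of $\mathrm{EPU}_N(\mathbf u,\mathbf u')$ over the two histograms actually produced, recommendations still ranging over $K$.

**Theorem 3** *For every integer $n\ge1$, a demonstration strategy whose value is within $4g(\sqrt{2/n})+4/n$ of the optimum can be computed with $2\cdot4^{n^2}$ RL calls and $4^{n^2}\mathrm{poly}(n,D,|\mathcal A|,H)$ arithmetic operations and posterior expectations.*

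For fixed $M$, any prescribed loss is thus reached in polynomial time. In a deterministic MDP the optimum is the largest EPU of a pair of actual trajectories, so no convexity of the query set is needed.

### 2.4 DBPS Algorithm

Given $k\ge8$ and $\eta=8/k$, DBPS proceeds as follows.

i) The pool $\mathcal P$ is built, and every $(r,r)$ with $r\in\mathcal P^2$ is made a candidate.

ii) If $M\ge e\eta$, set
$$\ell=\log\frac M\eta,\qquad\mu=\frac{160\,\eta}{M\sqrt\ell},\qquad\theta=\frac{2\mu}{1+2\mu},$$
$$\Lambda_{q_0,r}(q)=\tfrac12\,\mathbb E\big[z_r\,g'(|z_{q_0}|+\eta+2\mu|z_r|)\,z_q\big].$$
For all $q_0,r_0\in\mathcal P^2$, all $r\in\mathcal L(r_0,S(q_0,\cdot))$ and all $q\in\mathcal L(q_0,\Lambda_{q_0,r})$, the candidate $((1-\theta)q+\theta r,\ r)$ is added.

iii) The candidate $(\hat q,\hat r)$ with the largest $S$ is returned.

If $p$ is a set of weighted particles, as in the implementation of [1], all expectations are finite sums. For fixed $k$, the work outside the RL calls is then polynomial in $D$ and in the number of particles.

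## 3 Optimality results

A *selection procedure* knows $D$, $p$ and $M$, and accesses $K$ only through RL calls. It returns a pair of mixtures of the trajectories that it has received. It may be adaptive and randomized, and its other computations are unrestricted.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every $M\in(0,1]$, every integer $k\ge1$ and every selection procedure making at most $2^k$ calls:*

*a) on some instance with $D=O(k)$, the loss is at least $c\,\varepsilon_k$ with probability at least $1/2$;*

*b) on some instance with $D=O(k)$ and uniform $p$, the output fails to maximize $\mathrm{EUS}_N$ with probability at least $1/2$.*

By Theorems 1 and 4, the minimax expected loss with $B\ge2$ calls is
$$\Theta\!\left(\frac1{\log B\,\sqrt{\log(2+M\log B)}}\right),$$
uniformly over $M\in(0,1]$.

Theorem 4 also gives the worst-case cost of (1). The exact EUS maximizer requires $2^{\Omega(D)}$ calls, already for the first query. As $M\to0$, any procedure guaranteeing loss $L_N$ requires $2^{\Omega(1/M)}$ calls. DBPS guarantees any fixed fraction of $L_N$ with $2^{O(1/M)}$ calls, independently of $D$.

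## 4 Discussion and Perspectives

The loss $L_N$ is the price of showing the expert the very behaviors that the robot intends to recommend. Without that constraint, the achievable loss tends to zero with the number of control problems solved, at a rate now known up to constant factors.

These are complexity results. The constants are far too large for on-board use, and no experiment is reported. Like (1), the guarantees concern one query whose two members are freely chosen. The lower bound applies to procedures that use the control solver as a black box. The posteriors in Proposition 1 and in the high-noise case of Theorem 4 are finitely supported, and are not claimed to arise from a short archive.

Two questions remain open: whether posteriors generated by few comparisons allow faster rates, and whether the interpolation of Lemma 1 extends to queries with more than two behaviors.

## Bibliography

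[1] Akrour, R., Schoenauer, M., Sebag, M.: Interactive robot education. HAL hal-00931347 (2013)

[2] Akrour, R., Schoenauer, M., Souplet, J.-C., Sebag, M.: Programming by feedback. In: ICML. pp. 1503–1511 (2014)

[3] Viappiani, P., Boutilier, C.: On the equivalence of optimal recommendation sets and myopically optimal query sets. Artificial Intelligence 286, 103328 (2020). Earlier version in NIPS (2010)

[4] Lin, Z.J., Astudillo, R., Frazier, P.I., Bakshy, E.: Preference exploration for efficient Bayesian optimization with multiple outcomes. In: AISTATS (2022)

[5] Astudillo, R., Lin, Z.J., Bakshy, E., Frazier, P.I.: qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. In: AISTATS (2023)

[6] Wu, K., Gardner, J.R.: Knowledge gradient for preference learning. arXiv:2601.22335 (2026)

[7] Alon, N., Sudakov, B.: On two segmentation problems. Journal of Algorithms 33, 173–184 (1999)

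[8] Balandat, M., et al.: BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. In: NeurIPS (2020)

[9] Ball, K., Pajor, A.: The entropy of convex bodies with "few" extreme points. In: Geometry of Banach Spaces. Cambridge University Press (1990)

[10] Jaggi, M.: Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In: ICML (2013)

[11] Hazan, E., Kakade, S., Singh, K., Van Soest, A.: Provably efficient maximum entropy exploration. In: ICML (2019)

[12] Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Approximation of diameters: Randomization doesn't help. In: FOCS (1998)

## 5 Supplementary Material

Three properties of $g$ are used throughout. Since $g'$ is even and non-increasing in $|z|$,
$$|g(x)-g(x')|\le2g(|x-x'|/2). \tag{3}$$
By concavity, $g$ lies below its tangents on $[0,\infty)$:
$$g(x)\le\frac1M\Big(x_0+x\log\frac M{x_0}\Big)\qquad(x\ge0,\ 0<x_0\le M). \tag{4}$$
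Finally, if $A>0$ and $\big||t|-A\big|\le R$ on an interval $I$, then
$$\int_I|g'(t)-g'(A)|\,dt\le\frac RM\sqrt{\frac{8|I|}A}. \tag{5}$$
Indeed $M|g'(t)-g'(A)|\le|\log(|t|/A)|\le\big||t|-A\big|/\sqrt{|t|A}$, by the inequality between the geometric and logarithmic means, and $\int_I|t|^{-1/2}dt\le\sqrt{8|I|}$.

The Frank–Wolfe guarantee [10, Theorem 1] is used in the following form. Let $F$ be convex and twice continuously differentiable on a compact convex set $Q$, with $(x''-x')^\top\nabla^2F(x)(x''-x')\le\Gamma$ for all $x,x',x''\in Q$. Then $j\ge1$ iterations, each making one linear optimization over $Q$, minimize $F$ within $2\Gamma/(j+2)$. A linear optimization over $K^2$ amounts to two RL calls.

### 5.1 Proof of Proposition 1

Let $K$ be the simplex on four states $a_\pm,b_\pm$. For a uniform sign $\sigma$, set
$$w(a_\pm)=\tfrac37\pm\sigma z_N/2,\qquad w(b_\pm)=-\tfrac37\pm\sigma M/2 .$$
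The squares sum to at most $36/49+M^2<1$. The weight of a fifth, unreachable state completes $\mathbf w$ to a unit vector.

The $a$-states always beat the $b$-states, so $\mathrm{EPU}_N(q)=\frac37+\frac{z_N}2|\mathbb E[\sigma g(z_q)]|$. Its maximum $\frac37+\frac{z_N}2$ is attained at $(\mathbf e_{b_+},\mathbf e_{b_-})$. Hence $q_a=(\mathbf e_{a_+},\mathbf e_{a_-})$ has loss $L_N$. It remains to show that $q_a$ is the only EUS maximizer, up to order.

Let $\psi(z)=zg(z)$ in the noisy case and $\psi(z)=|z|$ in the noiseless case. In both cases $\psi$ is even, strictly increasing in $|z|$ and at most $|z|$. It is also $\frac54$-Lipschitz, since the derivative of $zg(z)$ is at most $2/\sqrt e$.

For a pair $q$, let $\lambda$ be the average mass that its two members put on the $b$-states. Then $z_q=c_0+\sigma x$ with $|c_0|\le\frac{12}7\lambda$ and $|x|\le z_N+\lambda M$. The EUS of $q$ is
$$\tfrac37-\tfrac67\lambda+\tfrac12\mathbb E\psi(z_q).$$
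If $|c_0|\ge|x|$, then $\mathbb E\psi(z_q)\le|c_0|$ and the EUS is at most $3/7$. Otherwise the two values of $|z_q|$ are at most $|x|$ and $|x|+|c_0|$, and the EUS is at most
$$\tfrac37+\tfrac12\psi(z_N)+\lambda\big[\tfrac58(M+\tfrac67)-\tfrac67\big].$$
The bracket is negative for $M\le1/2$. A maximizer therefore has $\lambda=0$ and $|x|=z_N$, so it is $q_a$ up to order. □

### 5.2 Proof of Lemma 1

The case $y=0$ is trivial, and by oddness one may assume $y>0$. If $x\le y$, the bracket is non-positive. If $x>y$, concavity bounds it by $\theta(g(x)-g(y))\le\theta(1-g(y))$. This proves the first claim. The second follows from (2) with $x=z_q$ and $y=z_r$. □

### 5.3 Proof of Lemma 2

Order the states so that $\mathbb Ew_i^2$ is non-increasing. These numbers sum to 1, so $\mathbb Ew_i^2\le1/i$. Let $h_i=(i/k^4)^{1/3}$ and
$$\mathcal G=\Big\{(m_ih_i)_{i\le D}:\ m_i\in\mathbb Z_{\ge0},\ \sum_im_ih_i\le2\Big\}.$$
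Summing $\exp(2k(2-\sum_im_ih_i))$ over all non-negative integer vectors gives
$$\log|\mathcal G|\le4k-\sum_{i\ge1}\log\big(1-e^{-2(i/k)^{1/3}}\big)\le4k+k\sum_{j\ge1}\frac1j\int_0^\infty e^{-2jx^{1/3}}dx=4k+\tfrac34\zeta(4)k\le5k .$$

Fix $\mathbf u\in K$. Round each $u_i$, independently and without bias, to one of the two neighboring multiples of $h_i$. The errors $\xi_i$ are centered, with $|\xi_i|\le h_i$ and variance $V_i\le h_iu_i$. Since $h_i$ is increasing, every unit vector $\mathbf w$ satisfies
$$\mathbb E_\xi\langle\mathbf w,\xi\rangle^4=\sum_iw_i^4\,\mathbb E\xi_i^4+6\sum_{j<i}w_i^2w_j^2V_iV_j\le6\sum_iw_i^2h_i^2V_i\le6\sum_iw_i^2h_i^3u_i .$$
The expectation of the right side under $p$ is at most $6/k^4$. Therefore
$$\mathbb E_\xi\Big[\|\mathbf u+\xi\|_1+\tfrac{k^4}6\|\langle\mathbf w,\xi\rangle\|_4^4\Big]\le2 .$$
Some outcome $\mathbf x=\mathbf u+\xi$ thus lies in $\mathcal G$ and has $\|\langle\mathbf w,\mathbf u-\mathbf x\rangle\|_4^4\le12/k^4$.

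For each $\mathbf x\in\mathcal G$, minimize $\mathbb E\langle\mathbf w,\mathbf v-\mathbf x\rangle^4$ over $\mathbf v\in K$ within $k^{-4}$. Here $\Gamma=O(1)$, so $O(k^4)$ calls suffice. Let $\mathcal P$ be the set of outputs. By the triangle inequality, $\mathbf u$ is within $(12^{1/4}+13^{1/4})/k\le4/k$ of one of them. □

### 5.4 Proof of Lemma 3

For each multiple $\nu$ of $\eta^2$ in $[-1/\eta,1/\eta]$, minimize
$$\mathbb E(z_q-z_{q_0})^4+(\Lambda(q)-\nu)^2$$
over $K^2$ within $\eta^4$, and put the output in the list. This function is convex with $\Gamma=O(\eta^{-2})$, so the number of calls is polynomial in $k$.

Choose $\nu$ within $\eta^2$ of $\Lambda(q^*)$. The function is at most $2\eta^4$ at $q^*$, hence at most $3\eta^4$ at the output. The claims follow from $3^{1/4}\le2$ and $1+\sqrt3\le3$. □

### 5.5 Proof of Lemma 4

Changing the signs of $z_0,z,z^*,s$ together leaves the statement unchanged, so assume $s>0$. Let $A=|z_0|+\eta+2s$. The bracket equals
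$$Y=-\alpha s+\int_{z+s}^{z^*}(g'(t)-\alpha)\,dt .$$

If $s\ge2\rho$, then $z^*\le z+s$. On $[z^*,z+s]$ one has $|t|\le A$ and so $g'(t)\ge\alpha$. Thus $Y\le0$.

Now let $s<2\rho$. The interval of integration has length at most $4\rho$, and on it $\big||t|-A\big|\le3\rho+\eta+2s\le8\rho$. By (5),
$$MsY\le s\sqrt{2048\rho^3/A}-M\alpha s^2 .$$
If $A\le\sqrt{M\eta}$, then $M\alpha\ge\ell/2$. Using $A\ge\eta$ and maximizing the resulting quadratic in $s$ gives $MsY\le1024\rho^3/(\eta\ell)$.

If $A>\sqrt{M\eta}=\eta e^{\ell/2}$, then $s<2\rho$ and $\rho\ge\eta$ give
$$MsY\le91\,\rho^{5/2}\eta^{-1/2}e^{-\ell/4}\le364\,\rho^3/(\eta\ell).\qquad\square$$

### 5.6 Proof of Theorem 1

Lemma 3 applies in step ii). Indeed $S(q_0,\cdot)$ and $\Lambda_{q_0,r}$ are linear and $|S|\le1$. Moreover $|z_q|,|z_r|\le2$ gives $|\Lambda_{q_0,r}|\le2\ell/M=2\ell e^{-\ell}/\eta\le1/\eta$. The number of calls is therefore at most $e^{20k}\mathrm{poly}(k)$.

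It suffices to exhibit one good candidate. Let $(q^*,r^*)$ maximize $S$. Replace each of its four components by an approximation from Lemma 2, obtaining $q_0,r_0\in\mathcal P^2$. Then $\|z_{q^*}-z_{q_0}\|_4\le\eta$ and $\|z_{r^*}-z_{r_0}\|_4\le\eta$. The first form of (2) also gives
$$S(q^*,r_0)\ge\mathrm{EPU}_N^*-\eta. \tag{6}$$

If $M<e\eta$, Lemma 1 with $\theta=1$ gives $S(r_0,r_0)\ge\mathrm{EPU}_N^*-\eta-L_N\ge\mathrm{EPU}_N^*-2\eta$. Since $kM<8e$, we have $2\eta=O(\varepsilon_k)$. Assume from now on that $M\ge e\eta$.

*The recommendations.* Let $r\in\mathcal L(r_0,S(q_0,\cdot))$ match $r^*$ as in Lemma 3, so that $\|z_r-z_{r^*}\|_4\le3\eta$. By (2),
$$S(q^*,r^*)-S(q^*,r)=S(q_0,r^*)-S(q_0,r)+\tfrac12\mathbb E\big[(z_{r^*}-z_r)(g(z_{q^*})-g(z_{q_0}))\big].$$
By (3), and (4) with $x_0=\eta$,
$$\tfrac12|g(z_{q^*})-g(z_{q_0})|\le\big(\eta+\tfrac\ell2|z_{q^*}-z_{q_0}|\big)/M .$$
The Cauchy–Schwarz inequality and $\eta/M=e^{-\ell}\le\ell^{-3/2}$ then give
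$$S(q^*,r^*)-S(q^*,r)\le3\eta^2+5\ell\eta^2/M\le3\eta^2+5\eta/\sqrt\ell. \tag{7}$$

*The query.* Write $y=z_r$ and $\Lambda=\Lambda_{q_0,r}$. Let $q\in\mathcal L(q_0,\Lambda)$ match $q^*$, and let $\tilde q=(1-\theta)q+\theta r$. Then
$$S(q^*,r)-S(\tilde q,r)=\tfrac12\mathbb E\big[y\,(g(z_{q^*})-g(z_q+\mu y))\big]+\tfrac12\mathbb E\big[y\,(g(z_q+\mu y)-g(z_{\tilde q}))\big].$$

For the first term, apply Lemma 4 pointwise with $(z_0,z,z^*,s)=(z_{q_0},z_q,z_{q^*},\mu y)$ and divide by $2\mu$. Since $\mathbb E\rho^3\le\eta^3+(2\eta)^3+\eta^3=10\eta^3$, this term is at most
$$\Lambda(q^*)-\Lambda(q)+\frac{5120\,\eta^2}{\mu M\ell}\le3\eta^2+\frac{32\,\eta}{\sqrt\ell}.$$

For the second term, the choice of $\theta$ gives $z_{\tilde q}=(1-\theta)(z_q+\mu y)+\theta\,(y/2)$. Lemma 1, applied with $y/2$, bounds this term by $2\theta L_N\le4\mu L_N\le33\eta/\sqrt\ell$.

Together with (7), the candidate $(\tilde q,r)$ satisfies
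$$S(\tilde q,r)\ge\mathrm{EPU}_N^*-6\eta^2-70\,\eta/\sqrt\ell .$$
Both error terms are $O(\varepsilon_k)$, because $\sqrt{\log(2+k)}\le k$ and $\log(2+kM)\le\ell+\log9\le4\ell$.

*Sets in the unit ball.* Histograms were used only to construct $\mathcal G$. For $K$ in the unit ball, work in an eigenbasis of $\mathbb E\mathbf w\mathbf w^\top$ with non-increasing eigenvalues, and let $n=k^4$. Round the first $n$ coordinates of $\mathbf u$ toward zero to multiples of $n^{-1/2}$, and set the others to zero. The result $\mathbf x$ has $\|\mathbf u-\mathbf x\|_2\le1$, so
$$\mathbb E\langle\mathbf w,\mathbf u-\mathbf x\rangle^4\le\mathbb E\langle\mathbf w,\mathbf u-\mathbf x\rangle^2\le2/n .$$
The number of such lattice points in the unit ball is at most $e^n(\sum_{m\in\mathbb Z}e^{-m^2})^n\le5^n$. They replace $\mathcal G$, and the rest of the proof is unchanged. □

### 5.7 Proof of Theorem 2

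Let $G$ be the Lipschitz constant of $g$, and let $L=\sup_{z>0}\frac z2(1-g(z))$. The proof of Lemma 1 applies with $L$ in place of $L_N$. Set $\mu=\eta\sqrt{G/(32L)}$ and $\theta=2\mu/(1+2\mu)$. Maximize $S$ over the candidates $((1-\theta)q_0+\theta r_0,\,r_0)$ with $q_0,r_0\in\mathcal P^2$. Only the pool requires RL calls.

Choose $q_0,r_0$ as in section 5.6, and write $y=z_{r_0}$ and $\Delta=z_{q^*}-z_{q_0}$. Monotonicity and the Lipschitz property give
$$\tfrac y2\big[g(z_{q^*})-g(z_{q_0}+\mu y)\big]\le\tfrac G2\,|y|\max(0,|\Delta|-\mu|y|)\le\frac{G\Delta^2}{8\mu}.$$
Use (6), and the decomposition of section 5.6 with $q=q_0$ and $r=r_0$. The loss is at most
$$\eta+\frac{G\eta^2}{8\mu}+4\mu L=\eta\,(1+\sqrt{2GL}).$$
In the logistic model, $G=1/(2\delta)$ and $L\le\delta/e$. In the Gaussian model, $G=\sqrt{2/\pi}/\delta$, and $L\le\delta/\sqrt{2\pi}$ by Mills' inequality. In both cases $2GL\le1$. □

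### 5.8 Proof of Theorem 3

For $\mathbf d\in\mathbb R^D$, let $F(\mathbf d)$ be the maximum of (2) over $r$, with $z_q$ replaced by $\langle\mathbf w,\mathbf d\rangle$. Then $\mathrm{EPU}_N(\mathbf u,\mathbf u')=F(\mathbf u-\mathbf u')$ and $|F|\le1$, and two RL calls evaluate $F$. By (3) and Jensen's inequality,
$$|F(\mathbf d)-F(\mathbf d')|\le2g\big(\mathbb E|\langle\mathbf w,\mathbf d-\mathbf d'\rangle|\big). \tag{8}$$

Order the states as in section 5.3. Keep counters $m_i$ for the first episode and $m_i'$ for the second, all initially zero. When state $i$ is visited at step $h$, add to its current counter an unbiased rounding of $n\gamma_h/i$ to a neighboring integer, using fresh randomness. At the end, let $\hat d_i=i(m_i-m_i')/n$ and $\mathbf d=\mathbf u-\mathbf u'$.

Under any strategy, even one that observes the counters, $\hat{\mathbf d}-\mathbf d$ is a sum of martingale differences. A visit to $i$ at step $h$ contributes a multiple of $\mathbf e_i$ with conditional variance at most $i\gamma_h/n$. As $\mathbf w$ is independent of the run and $\mathbb Ew_i^2\le1/i$,
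$$\mathbb E\langle\mathbf w,\hat{\mathbf d}-\mathbf d\rangle^2\le2/n .$$

Also $\mathbb E\sum_ii(m_i+m_i')=2n$. Declare an overflow when this sum exceeds $n^2$, which has probability at most $2/n$. Without overflow, each counter vector encodes a partition of an integer at most $n^2$. There are at most $2^{n^2}$ such partitions.

Augment the MDP with the time, the episode and the counters, merging all overflowed counter values into one. Give terminal reward $F(\hat{\mathbf d})$, or 0 after an overflow. By (8) and Jensen's inequality, the expected terminal reward of every strategy is within $2g(\sqrt{2/n})+2/n$ of its value. Backward induction maximizes the expected terminal reward over all history-dependent strategies, at the stated cost. The resulting strategy loses at most twice this error. □

### 5.9 Proof of Theorem 4

Let $n=10^{10}k$, $\kappa=10^{-4}$ and $m=\kappa n$. Consider $3n$ states $(j,t)$, arranged in $n$ blocks of three. A *pattern* is a histogram giving mass $1/n$ to each block, either uniformly or on a single state. In the latter case the block is *active*.

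Let $X_0$ be the convex hull of the patterns with at most $m$ active blocks. Let $\bar{\mathbf x}$ be the uniform pattern, and let $\mathbf x^*$ be a uniformly random pattern with all blocks active.

**Claim** *For every fixed $\mathbf f$,*
$$\Pr\big(\langle\mathbf f,\mathbf x^*\rangle>\max_{\mathbf x\in X_0}\langle\mathbf f,\mathbf x\rangle\big)\le e^{-2m^2/(9n)}\le e^{-22k}.$$

*Proof.* Center $\mathbf f$ within each block, which shifts the values of all patterns equally. Sort the block maxima as $\omega_1\ge\dots\ge\omega_n\ge0$. The event reads $\sum_j\xi_j>\sum_{j\le m}\omega_j$, where the $\xi_j\in[-2\omega_j,\omega_j]$ are independent and centered. It is empty if $\omega_m=0$.

Otherwise let $\xi_j'=\xi_j\omega_m/\omega_j$ for $j\le m$, and $\xi'_j=\xi_j$ for $j>m$. Since $\xi_j-\omega_j\le\xi_j'-\omega_m$ for $j\le m$, the event implies $\sum_j\xi_j'>m\omega_m$. All $\xi_j'$ lie in $[-2\omega_m,\omega_m]$, and Hoeffding's inequality concludes. □

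In both instances below, $K=\operatorname{conv}(K_0\cup\{\iota(\mathbf x^*)\})$, where $\iota$ is a fixed affine map and $K_0\supseteq\iota(X_0)$ is a fixed polytope. Such a set is realized by an MDP with one action per vertex, leading to absorbing states, the initial state not being counted. Let the solver answer like a fixed solver for $K_0$ whenever the maxima over $K$ and $K_0$ agree.

Fix the random choices of the procedure and run it on $K_0$. This yields at most $2^k$ reward vectors and a pair $q\in K_0^2$. Add the two vectors $\mathbb E[\mathbf w(1\pm g(z_q))/2]$, which determine $\mathrm{EPU}_N(q)$. By the Claim, with probability at least $1-(2^k+2)e^{-22k}\ge1/2$, none of these vectors has a larger maximum on $K$ than on $K_0$.

On that event the procedure returns the same $q$ on $K$, and
$$\mathrm{EPU}_N(q)\le S_0:=\max_{q',r\in K_0^2}S(q',r).$$
By averaging, for some fixed $\mathbf x^*$ the event has probability at least $1/2$ over the procedure's choices. For a), it remains to prove $\mathrm{EPU}_N^*-S_0\ge c\varepsilon_k$.

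**Low noise: $M<1/(3n)$.** Take $K_0=X_0$, $\iota$ the identity, and $p$ uniform on the sphere. Then $\mathbb E\mathbf w=0$ and $\mathbb E\langle\mathbf w,\mathbf d\rangle^2=\|\mathbf d\|_2^2/(3n)$. An active block contributes $2/(3n^2)$ to $\|\mathbf x-\bar{\mathbf x}\|_2^2$. Hence $X_0$ has diameter at most $2\sqrt{2m/3}/n$, and (2) gives
$$S_0\le\frac{\sqrt{2\kappa}}{3n}\le\frac1{200n}.$$

For $q^*=(\mathbf x^*,\bar{\mathbf x})$ one has $\mathbb Ez_{q^*}^2=2/(9n^2)$ and $\mathbb Ez_{q^*}^4\le3(\mathbb Ez_{q^*}^2)^2$. By the Paley–Zygmund inequality, $|z_{q^*}|\ge1/(3n)>M$ with probability at least $1/12$. Thus $S(q^*,q^*)\ge1/(72n)$, and the gap is at least $1/(120n)\ge c\varepsilon_k$.

This instance also proves b), for every $M$. Under the uniform distribution, $\mathrm{EUS}_N(\mathbf u,\mathbf u')$ is a strictly increasing function of $\|\mathbf u-\mathbf u'\|_2$, and the diameter of $X_0$ is smaller than $\|\mathbf x^*-\bar{\mathbf x}\|_2$.

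**High noise: $1/(3n)\le M\le1$.** Set
$$\ell_0=\log(Mn/\kappa)>1,\qquad y_1=M/4,\qquad y_2=M/(5\sqrt{\ell_0}).$$
Add four states $a_\pm,b_\pm$. Draw $\sigma\in\{\pm1\}$, $\tau\in\{1,2\}$, $J\in\{1,\dots,n\}$ and $T\in\{1,2,3\}$ independently and uniformly, and let
$$w(a_\pm)=\tfrac14\pm\tfrac12\sigma y_\tau,\qquad w(b_\pm)=\pm\tfrac12\sigma M\,1_{\tau=1},\qquad w(j,t)=\sigma\,1_{\tau=2,\,j=J}\,\big(\tfrac13-1_{t=T}\big).$$
The squares sum to at most $\frac18+\frac1{32}+\frac23<1$, and an unreachable state completes the unit norm. Let $\iota(\mathbf x)=\frac12(\mathbf e_{b_+}+\mathbf x)$ and $\mathbf u_-=\frac12(\mathbf e_{b_-}+\bar{\mathbf x})$, and take
$$K_0=\operatorname{conv}\big(\{\mathbf e_{a_+},\mathbf e_{a_-},\mathbf u_-\}\cup\iota(X_0)\big).$$

The point $\mathbf u_-$ and the images of all patterns always have utility at most $1/4$. The midpoint of $\mathbf e_{a_+}$ and $\mathbf e_{a_-}$ always has utility $1/4$. Recommendations can therefore be restricted to the $a$-states, so that, for both $K_0$ and $K$,
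$$\mathrm{EPU}_N(q)=\tfrac14+\tfrac12\big|\mathbb E[\sigma y_\tau g(z_q)]\big|. \tag{9}$$

Let $q=(\mathbf u,\mathbf u')$ and $\mathbf d=\mathbf u-\mathbf u'$. Define
$$c_0=\tfrac14(d(a_+)+d(a_-)),\qquad\beta=\tfrac12(d(a_+)-d(a_-)),\qquad\lambda=d(b_+)-d(b_-),$$
and $\chi_{j,t}=\frac13\sum_{t'}d(j,t')-d(j,t)$. Then
$$z_q=\begin{cases}c_0+\sigma(\beta y_1+\lambda M/2)&\text{if }\tau=1,\\ c_0+\sigma(\beta y_2+\chi_{J,T})&\text{if }\tau=2.\end{cases}$$
Every $\mathbf u\in K$ satisfies $\frac12(u(a_+)+u(a_-))+u(b_+)+u(b_-)=\frac12$, so $|\beta|+|\lambda|\le1$.

Suppose $q\in K_0^2$. An active block of a generator of $K_0$ contributes $1/(3n)$ to $\max_t|\chi_{j,t}|$, so by convexity $\mathbb E\max_t|\chi_{J,t}|\le2\kappa/(3n)$.

For any real $x$ and any $\chi_1+\chi_2+\chi_3=0$ with $\rho=\max_t|\chi_t|>0$, apply (5) with $A=|x|+\rho$ and $R=2\rho$ between $x$ and each $x+\chi_t$. The linear terms cancel, leaving
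$$\Big|\tfrac13\sum_tg(x+\chi_t)-g(x)\Big|\le6\rho/M .$$
Deleting $\chi$ from $z_q$ thus changes $\mathbb E[\sigma g(z_q)\mid\tau=2]$ by at most $4\kappa/(nM)$. Moreover, (3) gives $|\mathbb E_\sigma[\sigma g(c_0+\sigma x)]|\le g(|x|)$. Hence (9) yields
$$4\,\mathrm{EPU}_N(q)-1\le y_1\,g\Big(\frac M2-\frac{|\beta|M}4\Big)+y_2\,g(|\beta|y_2)+\frac{4\kappa y_2}{nM}.$$

By (4) with $x_0=M/2$, the first term is at most $y_1g(M/2)-|\beta|M\frac{\log2}{16}$. By (4) with $x_0=\kappa/n$, the second is at most $\frac{\kappa y_2}{nM}+\frac{|\beta|M}{25}$. Since $\frac{\log2}{16}>\frac1{25}$,
$$4S_0-1\le y_1\,g(M/2)+\frac{5\kappa y_2}{nM}.$$

Now take $q^*=(\iota(\mathbf x^*),\mathbf u_-)$, for which $c_0=\beta=0$ and $\lambda=1$. With $h=1/(6n)$, the variable $\chi_{J,T}$ equals $h$ with probability $2/3$ and $-2h$ otherwise. As $2h\le M$, one has $2g(h)-g(2h)=2h\log2/M$. By (9),
$$4\,\mathrm{EPU}_N(q^*)-1=y_1\,g(M/2)+\frac{y_2\log2}{9nM}.$$
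Therefore
$$\mathrm{EPU}_N^*-S_0\ge\frac{y_2}{4nM}\Big(\frac{\log2}9-5\kappa\Big)\ge\frac1{300\,n\sqrt{\ell_0}} .$$
Finally $\ell_0=\log(10^{14}kM)\le50\log(2+kM)$, so the gap is at least $c\varepsilon_k$. □
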